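\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\PXi}{\mathbf{P}_{\Xi}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\link}{\rightsquigarrow}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{constr}{Construction}[section]
\newtheorem{claim}{Claim}[section]

\begin{document}
\title{A Lyapunov Characterization of Robust, Global Convergence under Gain Schedules for Locally Bounded Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kvaternik gave conditions on a gain-independent Lyapunov function that suffice for the \emph{semiglobal, practical, asymptotic stability} of a compact set $\A$ under constrained, gain-parametrized, discrete-time dynamics. We weaken these conditions by letting the function depend on the gain. For dynamics that are locally bounded uniformly in the gain, we also strengthen the conclusion until it is equivalent to the hypothesis. The conditions, with zero residual radius, hold if and only if there is a class of preset gain schedules, of a specified form, under which solutions from \emph{all} initial states are bounded, and converge \emph{exactly} to $\A$ when the schedule is persistent. The solutions may carry errors that are summable in a suitable modulus, motion within $\A$ being free. The converse assumes no stability, no uniformity in the initial state, and no continuity of the dynamics.
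\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{e} determine what the Lyapunov conditions for \emph{semiglobal, practical, asymptotic stability} (SPAS) in \cite{Kv19} say about a system. Our main result is that, under a local boundedness assumption, they are equivalent to a property which is neither semiglobal nor practical.

Theorem II.1 of \cite{Kv19} asks for one continuous function that can be made to decrease on any given annulus around a set $\A$, and to increase arbitrarily little inside it, by a choice of gain. A fixed residual radius $\epsilon_o\ge0$ limits how close to $\A$ the annulus may come. The conclusion is that each bounded set of initial states is brought near $\A$ by some gain. That gain depends on the set and on the desired accuracy, and no converse is given. In fact SPAS does not imply the conditions (Example \ref{ex:circle}).

We improve this theorem in three ways. First, the Lyapunov function may depend on the gain, in a Lipschitz manner with respect to any pseudometric $d_P$ in which the gain sets shrink. The setting of \cite{Kv19} is $d_P\equiv0$. Second, if the dynamics are locally bounded uniformly in the gain, then one sequence of gains, chosen for the system in advance, brings every initial state to $\A$. (When $\epsilon_o>0$, a sublevel set takes the place of $\A$.) We describe a class of such sequences, and the convergence survives errors that are summable in a suitable modulus. Third, we prove the converse, with the same gain sets and the same $d_P$. Thus the freedom that the Lyapunov function needs in its dependence on the gain is matched exactly by a restriction on the variation of the schedule.

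Converse theorems for parametrized systems usually start from a $\mathcal{KL}$ estimate. This is the case in \cite{NTK} and, for varying sampling periods, in \cite{VH}, where the Lyapunov function may depend on the set of initial states and may be discontinuous. For a single difference inclusion, smooth Lyapunov functions are obtained from robust stability in \cite{KT}. Our use of summable errors comes from the theory of integral input-to-state stability. Angeli \cite{Angeli} showed that, for continuous maps, this property follows from global asymptotic stability. In continuous time, \cite{AISW} recovers it from the convergence of individual solutions together with local stability. Here we start from the boundedness and convergence of individual solutions alone. Stability, uniformity and a single Lyapunov function for all radii are conclusions.

In the literature on diminishing step-sizes, boundedness of the iterates under superlinear growth is commonly assumed, or enforced by resets \cite{AMP} or state-dependent steps \cite{Kamal}. Without such measures even gradient descent may diverge \cite{PB}. Our schedules use no measurement of the state. The price is that they can be extremely slow, and Example \ref{ex:poly} shows that this is unavoidable. Pairing a gain-dependent correction of the Lyapunov function with step-sizes of bounded variation is a classical sufficient condition in stochastic approximation \cite{BMP}. We know of no earlier converse to it.

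Our proof uses pseudo-orbits whose jumps have small total size, an idea of Easton. It turns them into Lyapunov functions by optimizing over pseudo-orbits, as Fathi and Pageault \cite{FP} do for a homeomorphism of a compact space; see \cite{BSW} for a survey. The additional work is to join pseudo-orbits into a solution under an admissible schedule, and to localize the Lyapunov function so that each gain is tested only where it is useful. The sufficiency proof builds on the invariance argument of \cite{Kv19}.

We state the definitions and the main theorem in $\S$\ref{sec:defs} and apply it in $\S$\ref{sec:examples}. The proof occupies $\S$\ref{sec:proof}, and $\S$\ref{sec:conclusions} concludes.

\paragraph{Notation and Preliminaries}
We let $\N=\{0,1,\dots\}$. The set $\Xi\subset\R^n$ is closed and convex, $\PXi$ is the projection onto it, and all states lie in $\Xi$. The set $\A\subset\Xi$ is nonempty and compact. We write $\|\cdot\|$ for the Euclidean norm and $|x|$ for the distance from $x$ to $\A$. The pseudometric
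\[
d_\A(x,y)=\min\{\|x-y\|,\ |x|+|y|\}
\]
treats $\A$ as one point. It satisfies $\big||x|-|y|\big|\le d_\A(x,y)$, and it is the Euclidean distance if $\A$ is a singleton. The class $\Kinf$ consists of the increasing homeomorphisms of $\R_+=[0,\infty)$. A \emph{modulus} is a concave $\omega\in\Kinf$. Moduli are subadditive, so $\omega\circ d_\A$ is again a pseudometric.

\section{Practical Stability and Global Convergence}\label{sec:defs}

We study difference inclusions
\begin{equation}\label{eq:system}
\xi^+\in F(\xi;\pi),\qquad \emptyset\ne F(\xi;\pi)\subset\Xi.
\end{equation}
These include the systems of \cite{Kv19},
\begin{equation}\label{eq:kv}
\xi^+=\PXi[f(\xi;\pi)].
\end{equation}
We fix nonempty gain sets $P_1\supseteq P_2\supseteq\cdots$ with empty intersection, and a pseudometric $d_P$ on $P_1$ for which $\diam P_k\to0$. The model case is a step-size $\alpha$, with $P_k=(0,1/k]$ and either $d_P\equiv0$ or $d_P(\alpha,\alpha')=\|\alpha-\alpha'\|$. We call \eqref{eq:system} \emph{locally bounded} if
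\begin{equation}\label{eq:g}
g(r):=1+r+\sup_{|x|\le r,\ \pi\in P_1}\ \sup_{y\in F(x;\pi)}|y|
\end{equation}
is finite for every $r\ge0$.

\begin{defn}\label{def:spas}
The set $\A$ is \emph{SPAS with radius} $\check\rho\ge0$ if, for all $\sigma>\rho>\check\rho$, there are $\delta>0$ and $k$ such that the following hold under each constant gain in $P_k$. Trajectories with $|\xi(0)|\le\delta$ satisfy $|\xi(t)|\le\rho$ for all $t$. Trajectories with $|\xi(0)|\le\sigma$ satisfy $|\xi(t)|\le\rho$ from some common time onward.
\end{defn}

This implies SPAS as defined in \cite{Kv19}. We next recall the hypothesis of that paper, and then state ours.

\begin{defn}\label{def:K}
System \eqref{eq:kv} satisfies \emph{condition (K)} with residual radius $\epsilon_o\ge0$ if there is a continuous $V:\R^n\to\R_+$, positive definite and radially unbounded with respect to $\A$, as follows. For all $\rho_o,b_o>0$ and $\sigma_o>\epsilon_o+\rho_o$ there are a continuous function $W$ and a nonempty set of gains under which $\Delta V(\xi):=V(\xi^+)-V(\xi)$ obeys
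\begin{align*}
\Delta V(\xi)&\le -W(\xi)<0 &&\text{if }\epsilon_o+\rho_o\le|\xi|\le\sigma_o,\\
\Delta V(\xi)&\le b_o &&\text{if }|\xi|\le\epsilon_o+\rho_o.
\end{align*}
\end{defn}

\begin{defn}\label{def:lyap}
A function $V:\Xi\times P_1\to\R_+$ is a \emph{$d_P$-Lyapunov function} for $\A$ if:
\begin{itemize}
\item L1: $a_1(|x|)\le V(x,\pi)\le a_2(|x|)$ for some $a_1,a_2\in\Kinf$.
\item L2: On each bounded subset of $\Xi$, the functions $V(\cdot,\pi)$ are uniformly equicontinuous, and there is a constant $L$ with $V(x,\pi)-V(x,\pi')\le L\,d_P(\pi,\pi')$.
\item L3: For all $\sigma>\rho>0$ and $b>0$ there is a $k$ such that each $\pi\in P_k$ admits a $w>0$ for which every $y\in F(x;\pi)$ satisfies
\[
V(y,\pi)-V(x,\pi)\le\begin{cases}-w,&\rho\le|x|\le\sigma,\\ b,&|x|\le\rho.\end{cases}
\]
\end{itemize}
\end{defn}

When $d_P\equiv0$, L2 makes $V$ independent of the gain.

\begin{defn}\label{def:schedule}
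A \emph{schedule} is a sequence $(\pi(t))_{t\in\N}$ in $P_1$. Let $\kappa:\N\to\{1,2,\dots\}$ be strictly increasing, and let $\lambda:P_1\to(0,1]$. A time $t$ is a \emph{checkpoint} if $\pi(s)\in P_{\kappa(t)}$ for all $s\ge t$, and
\[
\sum_{s\ge t}d_P(\pi(s),\pi(s+1))\le\frac1{\kappa(t)}.
\]
The schedule is \emph{$\kappa$-admissible} if it has infinitely many checkpoints. It is \emph{$\lambda$-persistent} if $\sum_t\lambda(\pi(t))=\infty$.
\end{defn}

\begin{defn}\label{def:solution}
Let $\omega$ be a modulus. An \emph{$\omega$-solution} under a given schedule is a sequence $(\xi(t))_{t\in\N}$ in $\Xi$ for which there are $\eta(t)\in F(\xi(t);\pi(t))$ whose errors
\[
e(t):=d_\A(\eta(t),\xi(t+1))
\]
satisfy $\sum_t\omega(e(t))<\infty$. It is a \emph{trajectory} if $\xi(t+1)=\eta(t)$ for all $t$.
\end{defn}

For every $\kappa$ and $\lambda$ there are schedules that are both admissible and persistent (Construction \ref{con:schedule}). Our main result is the following.

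\begin{theorem}\label{thm:main}
If \eqref{eq:system} is locally bounded, then these statements are equivalent:
\begin{itemize}
\item[(a)] There is a $d_P$-Lyapunov function for $\A$.
\item[(b)] There are $\kappa$, $\lambda$ and a modulus $\omega$ such that, under every $\kappa$-admissible schedule, every $\omega$-solution is bounded, and satisfies $|\xi(t)|\to0$ if the schedule is also $\lambda$-persistent.
\end{itemize}
Moreover, (a) implies that $\A$ is SPAS with radius $0$, whether or not \eqref{eq:system} is locally bounded.
$\square$\end{theorem}

To apply the theorem along a sequence of gains $\pi_1,\pi_2,\dots$, we regard the index as the gain and take $P_k=\{k,k+1,\dots\}$.

\begin{cor}\label{cor:K}
Let \eqref{eq:kv} satisfy (K), and put
\[
l_o=\max_{x\in\Xi,\ |x|\le\epsilon_o}V(x),\qquad \A^*=\{x\in\Xi: V(x)\le l_o\},
\]
so that $\A^*=\A$ if $\epsilon_o=0$. Then, along some sequence of gains, $\A$ is SPAS with radius $\max_{x\in\A^*}|x|$. If each $f(\cdot;\pi)$ is bounded on bounded sets, then along this sequence the system is locally bounded and (b) holds for $\A^*$ with $d_P\equiv0$.

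Conversely, suppose that along some sequence of gains \eqref{eq:kv} is locally bounded and (b) holds for $\A$ with $d_P\equiv0$. Then (K) holds with $\epsilon_o=0$.
$\square$\end{cor}

Both results are proved in $\S$\ref{sec:proof}.

\begin{rem}[Step-sizes]
In either model case, a nonincreasing schedule is admissible and persistent precisely when
\[
\alpha(t)\le1/\kappa(t)\ \text{infinitely often},\qquad \textstyle\sum_t\lambda(\alpha(t))=\infty.
\]
The second requirement is of the familiar Robbins--Monro type. The first takes the place of an assumption that the iterates are bounded.
$\diamondsuit$\end{rem}

\begin{rem}[The errors]
Since $\PXi$ is nonexpansive, (b) covers $\xi^+=\PXi[f(\xi;\pi(t))+v(t)]$ whenever $\sum_t\omega(\|v(t)\|)<\infty$. The converse fails if errors are omitted from (b) (Example \ref{ex:circle}). It also fails if $d_\A$ is replaced by the Euclidean distance. To see this, let $\Xi=\R$ and $\A=\{0,1\}$, and let every gain map $1$ to $2$ and all other points to $0$. Every solution with vanishing Euclidean errors tends to $0$, but L3 is violated at $x=1$.
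$\diamondsuit$\end{rem}

\begin{rem}[The radius in Corollary \ref{cor:K}]
Remark II.4 and the proof in \cite{Kv19} take $\epsilon_o$ as the radius of attraction. This is too small in general, because a trajectory may leave that ball after entering it. Let $\Xi=\R$, $\A=\{0\}$, $V(x)=\max\{2x,-x\}$ and $\epsilon_o=1$. Let the gain $\alpha\in(0,1]$ exchange the points $1$ and $-2-\alpha$ and map all others to $0$. Then (K) holds, yet every gain has a periodic orbit that leaves $[-2,2]$. Here $\A^*=[-2,1]$, so the radius in Corollary \ref{cor:K} is attained. The statement of Theorem II.1 in \cite{Kv19} names no radius and is unaffected.
$\diamondsuit$\end{rem}

\section{Examples}\label{sec:examples}
The first example strengthens an application in \cite{Kv19}. The second makes the schedules explicit, and the third shows that our hypothesis is strictly weaker than (K). Throughout, $P_k=(0,1/k]$.

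\begin{example}[Consensus optimization]
Consider the method of \cite{NO}, in the form studied in \cite{Kv19}:
\[
x^+=Ax-\alpha s(x),\qquad s(x)=[J_1'(x_1),\dots,J_N'(x_N)]^T.
\]
Here $A$ is symmetric and stochastic, and $\|Az\|^2\le\mu\|z\|^2$ on $\1^\perp$ for some $\mu<1$. Suppose only that each $J_i$ is $C^1$ and that $J=\sum_iJ_i$ satisfies $(y-x^*)J'(y)>0$ for all $y\ne x^*$. Take $\A=\{x^*\1\}$ and, as in \cite{Kv19}, $V(x)=\|x-x^*\1\|^2$. Writing $x=y\1+z$ with $z\perp\1$, we have
\[
\Delta V\le-(1-\mu)\|z\|^2-2\alpha p(x)+\alpha^2\|s(x)\|^2,
\]
where $p(x)=(Ax-x^*\1)^Ts(x)$. If $z=0$, then $p(x)=(y-x^*)J'(y)$. On a compact annulus around $\A$, $p$ is therefore bounded below by a positive number wherever $\|z\|$ is small. On the rest of the annulus the first term dominates for small $\alpha$. Since also $\Delta V\le O(\alpha)$ on bounded sets, L3 holds, and Theorem \ref{thm:main} applies with $d_P\equiv0$. Hence one preset step-size sequence brings all agents to $x^*$ from every initial state, however fast the gradients grow.
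$\diamondsuit$\end{example}

\begin{example}[Semialgebraic iterations]\label{ex:poly}
Consider all locally bounded systems with a single-valued, semialgebraic $F$ and a gain-independent, semialgebraic $V$ satisfying L1--L3. A nonincreasing schedule makes every trajectory of every such system converge to its set $\A$ if and only if, for each integer $q\ge2$,
\begin{equation}\label{eq:poly}
\alpha(t)\le e^{-q^t}\ \text{infinitely often},\qquad \sum_t\alpha(t)^q=\infty.
\end{equation}
One such schedule starts at $t_1=0$ and, from time $t_i$, holds $\alpha_i=\exp(-i^{t_i})$ for $\lceil\alpha_i^{-i}\rceil$ steps.

For sufficiency we use the Tarski--Seidenberg theorem and the fact that a semialgebraic function on a half-line is eventually bounded by a power \cite[Ch.~2]{BCR}. By L3, as in Construction \ref{con:lambda} below, if $0<l<L$ and $\alpha$ is small enough, there is a $w\in(0,1]$ with
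\begin{equation}\label{eq:w}
V(x)\le L\ \Rightarrow\ V(F(x;\alpha))\le\max\{V(x)-w,\,l\}.
\end{equation}
In particular, $\{V\le L\}$ is forward invariant for all $\alpha$ below a positive threshold. The largest such threshold in $(0,1]$ is semialgebraic in $L$, as is the supremum of $V\circ F$ over $\{V\le L\}\times P_1$. So there are $q\ge2$ and $L_0\ge\max\{2,V(\xi(0))\}$ such that, for $L\ge L_0$, the threshold exceeds $L^{-q}$ and the supremum is at most $L^q$.

It follows that $V(\xi(t))\le L_t:=L_0^{q^t}$. By \eqref{eq:poly} with $q+1$ in place of $q$, there is a time at which $\alpha(t)\le L_t^{-q}$, and from then on the trajectory stays in $\{V\le L_t\}$. For this level and any smaller $l>0$, the largest $w$ in \eqref{eq:w} is semialgebraic in $\alpha$, so it exceeds a power of $\alpha$ when $\alpha$ is small. The second part of \eqref{eq:poly} now gives $V(\xi(t))\le l$ eventually.

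For necessity we use scalar systems with $V(x)=x^2$. The system $\xi^+=(1-\alpha^q/2)\xi$ forces the second part of \eqref{eq:poly}. If the first part fails for some $q$, then $\alpha(t)\ge\exp(-cq^t)$ for some $c\ge1$ and all $t$. Take $\xi^+=\xi-\alpha\xi^m$ with $m\ge q+2$ odd. Whenever $|\xi(t)|\ge\exp(cq^t)$,
\[
|\xi(t+1)|\ge|\xi(t)|^{m-1}-|\xi(t)|\ge|\xi(t)|^q,
\]
so the trajectory from $\xi(0)=e^c$ diverges.
$\diamondsuit$\end{example}

\begin{example}[When the function must depend on the gain]\label{ex:circle}
Let $\Xi=\mathbb{C}$ and $\A=\{0\}$, and let $K\subset[1,2]$ be a nonempty, compact set of angles. The circle homeomorphism $T(\theta)=\theta+\frac12\dist(\theta,K)$, with distance measured along the circle, fixes $K$ and moves the points of each complementary arc counterclockwise. Circle dynamics of this kind are standard in the study of generalized recurrence \cite[Examples 4.3, 4.4]{BSW}. With $h(\theta)=(1-\cos\theta)/4$, define
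\[
f_K(re^{\mathrm{i}\theta};\alpha)=(1-\alpha h(\theta))\,re^{\mathrm{i}T(\theta)}+\max\{\alpha-r,0\}.
\]
If $r\le\alpha$, then $|f_K|\le\alpha$. If $r\ge\alpha$, then one step multiplies $V(re^{\mathrm{i}\theta},\alpha)=r(1-\alpha h(\theta)/2)$ by
\[
\frac{1-\alpha h(\theta)}{1-\alpha h(\theta)/2}\,\big(1-\alpha h(T(\theta))/2\big).
\]
This factor is less than $1$, because $h$ vanishes only at $0$ and $T(0)\ne0$. So for every $K$, statement (a) holds with $d_P(\alpha,\alpha')=|\alpha-\alpha'|$, and $\A$ is SPAS with radius $0$.

In contrast, \emph{(K) holds if and only if $K$ is uncountable.} Suppose that (K) holds for some $V$ and $\epsilon_o$. Since $f_K(0;\alpha)=\alpha$, the gains in (K) tend to $0$ with $b_o$. Fix $r>\epsilon_o$ and put $v(\theta)=V(re^{\mathrm{i}\theta})$. Letting the gain tend to $0$ gives $v\circ T\le v$, and $h(0)=0$ gives $v(T(0))<v(0)$. By iterating $T$ and $T^{-1}$, we find that $v(p')\le v(p)$ for each complementary arc running counterclockwise from $p$ to $p'$, strictly so for the arc containing $0$. Hence $v(\min K)<v(\max K)$.

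For $c$ strictly between these two values, let $p$ be the largest point of $K$ with $v(p)\le c$. Then $p<\max K$, and $p$ cannot begin a complementary arc. So $p$ is a limit of points of $K$ at which $v>c$, and $v(p)=c$. Thus $v(K)$ contains an interval, and $K$ is uncountable.

Conversely, an uncountable $K$ carries a nonatomic probability measure. Let $\psi$ be its distribution function on $[1,2]$, extended to decrease linearly from $1$ to $0$ along the rest of the circle. Then $\psi\circ T\le\psi$, strictly at $0$, so $V=r(1+\psi(\theta))$ satisfies (K) with $\epsilon_o=0$.

We draw two consequences. First, errors cannot be omitted from (b). Let $\alpha(t)\to0$. Every trajectory satisfies $|\xi^+|\le\max\{|\xi|,\alpha\}$, so it is bounded, and it tends to $0$ if $|\xi(t)|\le\alpha(t)$ infinitely often. Otherwise its angle converges to a point of $K$, where $h>0$, and it tends to $0$ provided $\sum_t\alpha(t)=\infty$. So the error-free version of (b) holds with $d_P\equiv0$, while (a) fails for countable $K$.

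Second, by a theorem of Hurewicz \cite[Theorem 27.5]{Kechris}, the uncountable sets are not a Borel subset of the compact subsets of $[1,2]$ under the Hausdorff metric. The map $K\mapsto f_K$ is continuous for locally uniform convergence. Hence the continuous planar systems satisfying (K) do not form a Borel set, and no Borel property of $f$ can replace (b) in Corollary \ref{cor:K}.
$\diamondsuit$\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first construct schedules. We then prove the two implications, and finish with Corollary \ref{cor:K}.

\subsubsection{Preliminaries}
The following construction shows that (b) is not vacuous, and it is used again in the converse.

\begin{constr}[An admissible, persistent schedule]\label{con:schedule}
Let $\kappa$, $\lambda$ and an integer $k\ge1$ be given. Put $t_1=0$ and $m_0=k$. At time $t_i$, choose $m_i\ge\max\{m_{i-1},\kappa(t_i)\}$ such that
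\[
\diam P_{m_i}\le\frac{2^{-i}}{2k\,\kappa(t_i)}.
\]
Pick any $\pi_i\in P_{m_i}$ and hold it until $t_{i+1}=t_i+\lceil1/\lambda(\pi_i)\rceil$. The variation of the schedule from $t_i$ onward is at most $1/(2k\kappa(t_i))$. So every $t_i$ is a checkpoint. The schedule is persistent, lies in $P_k$, and has total variation at most $1/(2k)$.
$\diamondsuit$\end{constr}

\subsubsection{Sufficiency}
Assume (a). We construct $\omega$, $\lambda$ and $\kappa$ in turn. The first construction is a rescaling of a kind familiar from integral input-to-state stability.

\begin{constr}[Picking $U$ and $\omega$]\label{con:omega}
Put $l_0=0$ and
\[
l_{m+1}=l_m+1+a_2\big(a_1^{-1}(l_m)+1\big).
\]
Let $\phi$ be piecewise linear with $\phi(l_m)=\sqrt m$, and let $U=\phi\circ V$. The slopes of $\phi$ lie in $(0,1]$ and are bounded away from zero on bounded intervals, so $U$ satisfies L1--L3.

If $\|x-y\|\le1$ and $l_m\le V(x,\pi)\le l_{m+1}$, then $V(y,\pi)\le l_{m+2}$ by L1. Hence
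\[
U(y,\pi)-U(x,\pi)\le\sqrt{m+2}-\sqrt m,
\]
which tends to $0$ as $|x|\to\infty$, uniformly in $\pi$. Together with L2, this shows that the functions $U(\cdot,\pi)$ are uniformly equicontinuous on all of $\Xi$. For $i\ge1$, choose $\delta_i>0$ so that they vary by at most $1/i$ over distances up to $\delta_i$. Then
\[
\omega(r)=r+\inf_{i\ge1}\frac{1+r/\delta_i}{i}
\]
is a modulus. Subdividing the segment from $x$ to $y$ gives $U(y,\pi)-U(x,\pi)\le\omega(\|x-y\|)$. Since $U$ vanishes on $\A$, we also have $U(y,\pi)\le\omega(|y|)$. Therefore
\begin{equation}\label{eq:mod}
U(y,\pi)\le U(x,\pi)+\omega(d_\A(x,y)).
\end{equation}
$\diamondsuit$\end{constr}

\begin{constr}[Picking $\lambda$]\label{con:lambda}
For each integer $j\ge1$, choose $0<\rho_j<\sigma_j$ so that $U\le1/(2j)$ when $|x|\le\rho_j$, and $U>j$ when $|x|>\sigma_j$. Apply L3 to $U$ with these radii and $b=1/(2j)$. We obtain indices $k_j$, which we take strictly increasing, and numbers $w_j(\pi)>0$ for $\pi\in P_{k_j}$.

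The gain sets have empty intersection, so each $\pi\in P_{k_1}$ has a largest $j$ with $\pi\in P_{k_j}$. Put $\lambda(\pi)=\min\{1,w_j(\pi)\}$ for that $j$, and $\lambda=1$ outside $P_{k_1}$. Then, for every $j$, every $\pi\in P_{k_j}$ and every $y\in F(x;\pi)$,
\begin{equation}\label{eq:normal}
U(x,\pi)\le j\ \Rightarrow\ U(y,\pi)\le\max\{U(x,\pi)-\lambda(\pi),\tfrac1j\}.
\end{equation}
Indeed, this holds for the largest $j$ by construction, and it becomes weaker as $j$ decreases.
$\diamondsuit$\end{constr}

Let $L_j$ be the constant in L2 for $U$ on $\{|x|\le\sigma_j\}$. Along an $\omega$-solution, write $u(s)=U(\xi(s),\pi(s))$.

\begin{claim}[The basic estimate]\label{cl:estimate}
Suppose that $\pi(s)\in P_{k_j}$ for all $s\ge t$, and that $\max\{u(t),1/j\}+E\le j$, where
\[
E=\sum_{s\ge t}\big[\omega(e(s))+L_j\,d_P(\pi(s),\pi(s+1))\big].
\]
Then for all $s\ge t$,
\begin{equation}\label{eq:estimate}
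u(s)\le\max\Big\{u(t)-\sum_{\tau=t}^{s-1}\lambda(\pi(\tau)),\ \frac1j\Big\}+E.
\end{equation}
\end{claim}
\begin{proof}
Let $M(s)$ be the maximum in \eqref{eq:estimate}, and let $E(s)$ be the sum of the terms of $E$ with index less than $s$. We show by induction that $u(s)\le M(s)+E(s)$, which is clear for $s=t$. If it holds at $s$, then $u(s)\le j$, and \eqref{eq:normal} and \eqref{eq:mod} give
\[
U(\xi(s+1),\pi(s))\le M(s+1)+E(s)+\omega(e(s))\le j.
\]
Thus $|\xi(s+1)|\le\sigma_j$, and changing the gain to $\pi(s+1)$ adds at most $L_jd_P(\pi(s),\pi(s+1))$.
\end{proof}

For a trajectory under a constant gain in $P_{k_j}$ we have $E=0$, so $u(s)\le\max\{u(0)-s\lambda(\pi),1/j\}$ whenever $u(0)\le j$. Taking $j$ large and using L1, we see that $\A$ is SPAS with radius $0$. Local boundedness has not been used so far.

\begin{constr}[Picking $\kappa$]\label{con:kappa}
Let \eqref{eq:system} be locally bounded. Let $Q(t)=g^t(t)$, where $g^t$ is the $t$-fold iterate of \eqref{eq:g}. Choose integers $j(t)\ge t+2+\phi(a_2(Q(t)))$, and a strictly increasing $\kappa$ with
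\[
\kappa(t)\ge\max\{k_{j(t)},\ (t+1)L_{j(t)}\}.
\]
$\diamondsuit$\end{constr}

Consider any $\omega$-solution under a $\kappa$-admissible schedule. There is a $t_0$ such that $e(s)\le1$, and hence $|\xi(s+1)|\le g(|\xi(s)|)$, for all $s\ge t_0$. The function $g$ is nondecreasing and $g(r)\ge r$, so
\[
|\xi(t)|\le Q(t)\qquad\text{for all }t\ge\max\{t_0,|\xi(t_0)|\}.
\]
For such $t$ we have $u(t)\le j(t)-2$. If $t$ is also a checkpoint and $j=j(t)$, then all gains from time $t$ onward lie in $P_{k_j}$, and
\begin{equation}\label{eq:E}
E\le\sum_{s\ge t}\omega(e(s))+\frac1{t+1}.
\end{equation}
So Claim \ref{cl:estimate} applies at every sufficiently late checkpoint, and the solution is bounded. If the schedule is persistent, \eqref{eq:estimate} gives $\limsup_su(s)\le1/j(t)+E$. By \eqref{eq:E}, this bound tends to $0$ along the checkpoints. Hence $|\xi(s)|\to0$, and (b) is proved.

\subsubsection{Necessity}
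Assume (b) and local boundedness. On $Z=\Xi\times P_1$ we use the pseudometric
\[
D\big((x,\pi),(x',\pi')\big)=\omega(d_\A(x,x'))+d_P(\pi,\pi').
\]
A \emph{$k$-path} is a finite sequence in $Z$, possibly a single point, with each transition labeled as a step or a jump. A \emph{step} goes from $(x,\pi)$ to $(y,\pi)$, where $\pi\in P_k$ and $y\in F(x;\pi)$, and it has \emph{weight} $\lambda(\pi)$. A \emph{jump} goes from any $z$ to any $z'$, at \emph{cost} $D(z,z')$. Weights and costs add along a path. A $k$-path is \emph{$k$-cheap} if its cost is at most $1/k$. Subpaths of a $k$-cheap path are $k'$-cheap for all $k'\le k$.

For states $x,y\in\Xi$, we write $x\link y$ if for every $k$ there is a $k$-cheap path with first state $x$ and last state $y$. This link is \emph{heavy} if the paths can be chosen with weight at least $1$.

Links arise as limits. Suppose that $k_\nu\to\infty$, and that there are $k_\nu$-cheap paths whose first and last states converge to $x$ and $y$. Adding a jump at each end shows that $x\link y$, and the link is heavy if the weights are at least $1$.

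\begin{claim}[Joining links]\label{cl:join}
If $x_1\link x_2\link\cdots$, then $(x_i)$ is bounded. If infinitely many of these links are heavy, then $|x_i|\to0$.
\end{claim}
\begin{proof}
We choose increasing integers $m_i$ and $m_i$-cheap paths $\gamma_i$ from $x_i$ to $x_{i+1}$, one after another. If $t_i$ is the number of steps in $\gamma_1,\dots,\gamma_{i-1}$, we require
\begin{equation}\label{eq:choice}
\frac1{m_i}+\diam P_{m_i}\le\frac{2^{-i}}{\kappa(t_i)}.
\end{equation}
We give $\gamma_i$ weight at least $1$ whenever the link is heavy.

If only finitely many $\gamma_i$ contain steps, then only finitely many links are heavy. Also $\omega(d_\A(x_i,x_l))\le1$ for all large $i$ and $l$, so $(x_i)$ is bounded.

Otherwise $t_i\to\infty$. List all the steps in order, as transitions from $(\xi(t),\pi(t))$ to $(\eta(t),\pi(t))$, $t\in\N$. Between consecutive steps the state moves only by jumps. The triangle inequality therefore shows that $\xi$ is an $\omega$-solution, and that
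\begin{equation}\label{eq:near}
\omega\big(d_\A(x_i,\xi(t_i))\big)\le2^{1-i}.
\end{equation}
The steps numbered $t_i$ and higher belong to paths $\gamma_l$ with $l\ge i$, so their gains lie in $P_{m_i}\subseteq P_{\kappa(t_i)}$. The gain varies by at most $1/m_l$ over the steps of $\gamma_l$, and by at most $\diam P_{m_l}$ between the last of these and the next step. By \eqref{eq:choice}, every $t_i$ is a checkpoint. If infinitely many links are heavy, the schedule is also persistent. Both assertions now follow from (b) and \eqref{eq:near}.
\end{proof}

We next extract uniform statements. For $0<r<R$, write $r\prec R$ if there is a $k$ such that no $k$-cheap path leads from $\{|x|\le r\}$ to $\{|x|\ge R\}$.

\begin{claim}[Barriers and a bound on weight]\label{cl:barrier}
\mbox{}
\begin{itemize}
\item[(i)] For every $r>0$ there is an $R$ with $r\prec R$.
\item[(ii)] For every $R>0$ there is an $r$ with $r\prec R$.
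\item[(iii)] For all $0<r<R$ there is a $k$ such that every $k$-cheap path with states in $\{r\le|x|\le R\}$ has weight at most $k$.
\end{itemize}
\end{claim}
\begin{proof}
If a $k$-cheap path starts in $\{|x|<m\}$ and leaves this set, then its first state outside satisfies
\begin{equation}\label{eq:exit}
m\le|x|\le g(m)+\omega^{-1}(1).
\end{equation}

(i) If this fails for $r$, then for each $k>r$ some $k$-cheap path leads from $\{|x|\le r\}$ to $\{|x|\ge k\}$. For integers $r<m\le k$, let $x_{k,m}$ be its first state with $|x|\ge m$. By \eqref{eq:exit} and a diagonal argument, there is a subsequence of $k$ along which $x_{k,m}\to x_m$ for every $m$. Then $x_m\link x_{m+1}$ and $|x_m|\ge m$, contrary to Claim \ref{cl:join}.

(ii) If this fails for $R$, then for each large $k$ some $k$-cheap path leads from $\{|x|\le1/k\}$ to $\{|x|\ge R\}$. Stop it on its first arrival there. By \eqref{eq:exit}, we can pass to a limit and obtain $a\link y$ with $a\in\A$ and $|y|\ge R$.

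We show that $y\link a$ is a heavy link. Given $k$, follow a trajectory from $y$ under the schedule of Construction \ref{con:schedule}, recording the changes of gain as jumps. These cost at most $1/(2k)$ in total. By (b) the trajectory tends to $\A$, so we may stop it when its weight is at least $1$ and $\omega(|\xi(t)|)\le1/(2k)$. Since $d_\A(\xi(t),a)\le|\xi(t)|$, a final jump to the state $a$ leaves the path $k$-cheap. Now the sequence $a,y,a,y,\dots$ contradicts Claim \ref{cl:join}.

(iii) If this fails, then for every $k$ some $k$-cheap path with states in the compact set $C=\{x\in\Xi:r\le|x|\le R\}$ has weight greater than $k$. As $\lambda\le1$, it contains $\lfloor k/2\rfloor$ consecutive subpaths with weights in $[1,2)$. Among the states that delimit these subpaths, two lie at a distance that tends to $0$ as $k\to\infty$, because $C$ is compact. The part of the path between these two has weight at least $1$. In the limit we obtain a heavy link $x\link x$ with $x\in C$. The constant sequence $x,x,\dots$ contradicts Claim \ref{cl:join}.
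\end{proof}

For $i\in\mathbb{Z}$, let $C_i=\{x\in\Xi:2^i\le|x|\le2^{i+1}\}$. The relation $r\prec R$ is preserved when $r$ decreases or $R$ increases. By (i), each $r$ satisfies $r\prec2^i$ for all large $i$. By (ii), each $R$ satisfies $2^{i+1}\prec R$ for all sufficiently negative $i$. We can therefore choose radii with $r_i\prec2^i$ and $2^{i+1}\prec R_i$ for all $i$, and with
\begin{equation}\label{eq:radii}
\lim_{i\to+\infty}r_i=\infty,\qquad\lim_{i\to-\infty}R_i=0.
\end{equation}
Let $q_i$ be an integer large enough to serve as $k$ in both relations, and in (iii) for the pair $r_i<R_i$.

\begin{claim}[A Lyapunov function for one shell]\label{cl:shell}
There is a function $V_i:Z\to[0,1]$ that is $2q_i$-Lipschitz for $D$, equals $0$ when $|x|\le r_i$, and equals $1$ when $|x|\ge R_i$. For all $\pi\in P_{q_i}$ and $y\in F(x;\pi)$ it satisfies $V_i(y,\pi)\le V_i(x,\pi)$, and if $x\in C_i$, then
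\begin{equation}\label{eq:shell}
V_i(y,\pi)\le V_i(x,\pi)-\frac{\lambda(\pi)}{q_i+1}.
\end{equation}
\end{claim}
\begin{proof}
Write $q=q_i$. For a $q$-path $\gamma$, let $c(\gamma)$ be its cost, and let $N(\gamma)$ be the total weight of its steps that start in $C_i$. Between two visits to $C_i$, a $q$-cheap path can enter neither $\{|x|\le r_i\}$ nor $\{|x|\ge R_i\}$. So (iii) gives $N(\gamma)\le q+1$ for $q$-cheap paths, where the extra unit accounts for the last step counted.

Now traverse an arbitrary $q$-path, and delete a jump whenever it would raise the cost accumulated since the previous deletion above $1/q$. At most $q\,c(\gamma)$ jumps are deleted, and the remaining pieces are $q$-cheap. Hence
\begin{equation}\label{eq:N}
N(\gamma)\le(q+1)\big(1+q\,c(\gamma)\big).
\end{equation}
Let $\chi(\gamma)$ be $1$ if $\gamma$ ends in $\{|x|\ge R_i\}$, and $0$ otherwise. Taking suprema over all $q$-paths that start at $z$, define
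\begin{align*}
G(z)&=\sup_\gamma\Big\{\frac{N(\gamma)}{q+1}-2q\,c(\gamma)\Big\},\\
H(z)&=\sup_\gamma\big\{\chi(\gamma)-2q\,c(\gamma)\big\}.
\end{align*}
The one-point path and \eqref{eq:N} show that $G$ and $H$ take values in $[0,1]$, and that $H=1$ when $|x|\ge R_i$.

A path from $\{|x|\le r_i\}$ with $N(\gamma)>0$ has cost greater than $1/q$, so $G=0$ on that set by \eqref{eq:N}. In the same way, $H=0$ when $|x|\le2^{i+1}$.

Prefixing a jump to a path shows that $G$ and $H$ are $2q$-Lipschitz. Prefixing a step shows that neither increases along steps, and that $G$ decreases by at least $\lambda(\pi)/(q+1)$ along steps from $C_i$. At both ends of such a step $H=0$. Thus $V_i=\max\{G,H\}$ has all the stated properties.
\end{proof}

Put $c_i=1$ for $i\ge0$ and $c_i=2^i/q_i$ for $i<0$, and define
\[
V=\sum_{i\in\mathbb{Z}}c_iV_i.
\]
By \eqref{eq:radii}, only finitely many terms with $i\ge0$ are nonzero on a bounded set of states. The terms with $i<0$ sum to a bounded function that is $2$-Lipschitz for $D$. This proves L2.

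Next, we have
\[
\sum_{i:\,R_i\le|x|}c_i\ \le\ V(x,\pi)\ \le\sum_{i:\,r_i<|x|}c_i.
\]
Both bounds are finite, nondecreasing functions of $|x|$. The lower bound is unbounded, and by \eqref{eq:radii} it is positive for $|x|>0$. The upper bound tends to $0$ with $|x|$, by dominated convergence. They can therefore be enclosed between two $\Kinf$ functions, which proves L1.

For L3, let $\sigma>\rho>0$ and $b>0$ be given. Choose an integer $I\ge1$ such that $2^{-I}\le\min\{\rho,b\}$, $2^I\ge\sigma$, and
\[
R_i\le\rho\ \text{ for }i<-I,\qquad r_i\ge g(\sigma)\ \text{ for }i>I.
\]
Let $k=\max_{-I\le i\le I}q_i$, and take $\pi\in P_k$, $|x|\le\sigma$ and $y\in F(x;\pi)$. The terms with $i>I$ vanish at both $x$ and $y$, and those with $-I\le i\le I$ do not increase. The terms with $i<-I$ increase by at most $2^{-I}\le b$ in total.

If moreover $|x|\ge\rho$, then the terms with $i<-I$ are already maximal at $x$ and cannot increase. In this case $x\in C_i$ for some $-I\le i\le I$, so \eqref{eq:shell} gives L3 with
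\[
w=\lambda(\pi)\min_{-I\le i\le I}\frac{c_i}{q_i+1}.
\]
Thus (a) holds, and the theorem is proved. $\square$

\subsubsection{Proof of Corollary \ref{cor:K}}
Assume (K), and for $j\ge1$ pick a gain $\pi_j$ that works for $\sigma_o=\epsilon_o+j+1$ and $\rho_o=b_o=1/j$. The function $V^*=\max\{V-l_o,0\}$ is continuous, positive definite and radially unbounded on $\Xi$ with respect to $\A^*$. It therefore satisfies L1 and L2 for $\A^*$, with $d_P\equiv0$.

On any bounded set, $\Delta V^*\le1/j$ under $\pi_j$ once $j$ is large. A nonempty, compact set $C\subset\Xi\setminus\A^*$ is disjoint from $\{|x|\le\epsilon_o\}$, so it lies in the annulus of (K) for all large $j$. On $C$ we then have
\[
\Delta V^*\le-\min\{\min_CW,\ \min_CV^*\}<0.
\]
This proves L3, so $\A^*$ is SPAS with radius $0$. Since $\A\subset\A^*$ and $|x|\le\dist(x,\A^*)+\max_{y\in\A^*}|y|$, the set $\A$ is SPAS with the stated radius.

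For $j\ge r$, the gain $\pi_j$ maps $\{|x|\le r\}$ into a sublevel set of $V$ that does not depend on $j$. If each of the finitely many remaining maps is bounded on bounded sets, then $g(r)<\infty$, and Theorem \ref{thm:main} gives (b) for $\A^*$.

For the converse, Theorem \ref{thm:main} provides a gain-independent $V$ on $\Xi$. Extend it to $\R^n$ as $V(\PXi x)+\|x-\PXi x\|$. Then L3 gives (K) with $\epsilon_o=0$, each set of gains being a singleton and $W$ the constant $w$. $\square$

\section{Conclusions}\label{sec:conclusions}
For locally bounded, gain-parametrized inclusions, we showed that semiglobal, practical Lyapunov inequalities with zero residual radius are equivalent to a robust form of global, exact convergence under preset gain schedules. The equivalence allows the Lyapunov function to depend on the gain, with a matching restriction on the variation of the schedule. Its gain-independent case contains the SPAS theorem of \cite{Kv19} and supplies a converse for that theorem's hypothesis. SPAS alone does not imply that hypothesis, and the schedules that remove both qualifiers can be necessarily very slow.

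\end{document}
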